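# The filtering of networks of Markov jump processes in additive white noise

Claude

*Autonomous unpublished manuscript*

Zakai [1], following Wonham [2], obtained the conditional probabilities of a finite Markov jump process by normalizing the solution of a linear stochastic differential equation. Here that formula is extended to finite or infinite networks with bounded degrees and bounded rates, in which each jump changes one site and each site is observed in its own white noise.

The linear equation is solved on a finite block only. When the states have distinct signal levels, the resulting local probabilities have mean square error $O(\eta^{1-\gamma})$ for every $\gamma\in(0,1)$, on the average over the block and over the times after a fixed $t_0>0$. For independent initial states, $\eta$ is the surface-to-volume ratio of the block. No weak interaction or mixing is assumed, the noise level is arbitrary, and the bound is uniform in the size of the network and in the time horizon. No exponent larger than 1 is possible. Earlier work is compared in Section VIII.

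## I. Statement of the problem

Let $V$ be the finite or countable set of sites of a graph whose degrees are at most $D$, where $D\ge1$. Site $v$ has a state $x_v(t)\in S=\{1,\dots,K\}$, $K\ge2$. In the configuration $x$ it jumps to $j\ne x_v$ at a rate $\nu_v(x,j)$ which depends only on the states of $v$ and its neighbours. We assume
$$\sum_j\nu_v(x,j)\le\lambda .$$
The rates may vanish and may vary from site to site. The law of $x(0)$ is arbitrary.

State $j$ has a real signal level $a_j$. With $h_v(t)=a_{x_v(t)}$, the observations are
$$dy_v(t)=h_v(t)\,dt+\beta\,dw_v(t),\qquad y_v(0)=0,\quad v\in V. \tag{1}$$
Here $\beta>0$, and the $w_v$ are independent standard Brownian motions, independent of $x$. Let $\mathcal Y_t$ be generated by all the observations up to time $t$. We want the conditional law $p_A(t)$ of $x_A(t)$ given $\mathcal Y_t$, for finite $A\subset V$, and the least squares estimates $\hat h_v(t)=E[h_v(t)\mid\mathcal Y_t]$.

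The equation of [1] has $K^{|V|}$ components and has no direct meaning for infinite $V$. We look for equations whose size does not depend on $V$.

Fix a finite nonempty block $\Lambda\subset V$. If $i,j\in S^\Lambda$ differ exactly at $v$, let $\nu_{ij}$ be the mean of $\nu_v(x,j_v)$ when $x_\Lambda=i$ and the neighbours of $v$ outside $\Lambda$ have independent uniform states. For other pairs put $\nu_{ij}=0$, and let $\nu_i=\sum_j\nu_{ij}$. The block filter is defined by
$$d\psi_j=-\nu_j\psi_j\,dt+\sum_{i\ne j}\nu_{ij}\psi_i\,dt+\frac{\psi_j}{\beta^2}\sum_{v\in\Lambda}a_{j_v}\,dy_v,
\qquad p^\Lambda_j(t)=\frac{\psi_j(t)}{\sum_i\psi_i(t)}, \tag{2}$$
with $\psi_j(0)=\mathrm{Prob}\{x_\Lambda(0)=j\}$. Write $p_A^\Lambda(t)$ for its marginal on $A\subset\Lambda$, and $\hat h^\Lambda_v(t)$ for its mean level at $v$.

Let $\partial\Lambda$ be the set of edges with exactly one end in $\Lambda$. Let $J$ be the mutual information between $x_\Lambda(0)$ and $x_{V\setminus\Lambda}(0)$. Always $J\le|\Lambda|\log K$, and $J=0$ for independent initial states. We call $x(0)$ a Markov field if its conditional law on each finite set, given the rest, depends only on the neighbours of that set. In that case $J\le|\partial\Lambda|\log K$.

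**Theorem 1.** *For arbitrary levels and every $T>0$,*
$$\sum_{v\in\Lambda}\int_0^TE\big(\hat h_v(t)-\hat h_v^\Lambda(t)\big)^2dt\le2\beta^2\big(J+2\lambda T|\partial\Lambda|\log K\big).$$

The main result gives almost the same order for all local probabilities. Let $\mathcal A_m$ be the family of nonempty connected subsets of $\Lambda$ with at most $m$ sites, let $\|\cdot\|$ be the $\ell^1$ norm, and put
$$\eta=\frac{|\partial\Lambda|}{|\Lambda|}+\frac{J}{|\Lambda|T}.$$

**Theorem 2.** *Suppose that $a_1,\dots,a_K$ are distinct. For $m\ge1$, $0<\gamma<1$ and $0<t_0<T$,*
$$\frac1{|\Lambda|T}\sum_{A\in\mathcal A_m}\int_{t_0}^TE\big\|p_A(t)-p_A^\Lambda(t)\big\|^2dt\le C\,\eta^{1-\gamma}. \tag{3}$$
*The constant depends only on $m,\gamma,t_0,D,\lambda,\beta$ and $a_1,\dots,a_K$.*

When $\Lambda=V$ we have $\eta=0$, and (3) reduces, for almost every $t$, to the formula of [1]. That formula is used in the proof.

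## II. A general expression for the two filters

We construct the signal as in Harris [3]. Each site has an independent Poisson clock of rate $\lambda$, and each ring carries an independent uniform mark. At a ring, site $v$ reads the states of its neighbours and uses the mark to jump to $j$ with probability $\nu_v(x,j)/\lambda$.

Consider chains of $n$ rings in $[0,T]$, ordered in time, at successively equal or adjacent sites and ending at $v$. Their expected number is at most $((D+1)\lambda T)^n/n!$. Hence the path of $x_v$ on $[0,T]$ is a.s. determined by finitely many rings and initial states.

Let $\omega$ consist of $x_\Lambda(0)$, the marked rings of $\Lambda$ in $[0,T]$, and the states which these rings read from outside $\Lambda$. We call these last states *letters*. The part of $\omega$ up to time $t$ determines $x_\Lambda$ on $[0,t]$.

Let $Q$ be the law obtained from the true law of $\omega$ by making the letters independent and uniform, given the rest. Under $Q$, $x_\Lambda$ is the Markov chain with rates $\nu_{ij}$.

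Regarding $h_v(r)$ as a function of $\omega$, put
$$L_t(\omega,y)=\exp\frac1{\beta^2}\sum_{v\in\Lambda}\Big[\int_0^th_v(r)\,dy_v(r)-\frac12\int_0^th_v(r)^2dr\Big].$$
The first integral is a finite sum, so $L_t$ is defined for every continuous $y$. Let $M$ be a law of $\omega$ under which the number of rings has all exponential moments. This holds for $Q$, and a.s. for any conditional law of $\omega$. For every continuous $y$ we may then define
$$\phi_t^M=\int L_t\,dM,\qquad M_t(F)=\frac1{\phi_t^M}\int FL_t\,dM. \tag{4}$$

We use the classical Bayes and likelihood ratio formulas for a bounded signal in independent white noise [4, Ch. 7]. Let $W$ be the law of $\beta w_\Lambda$. If $\omega$ has law $M$ and is independent of $w_\Lambda$, then $y_\Lambda$ on $[0,t]$ has density $\phi_t^M$ with respect to $W$, and $M_t$ is the conditional law of $\omega$ given this path. Moreover, $W$-a.s.,
$$\log\phi_t^M=\frac1{\beta^2}\sum_{v\in\Lambda}\Big[\int_0^tM_r(h_v(r))\,dy_v(r)-\frac12\int_0^tM_r(h_v(r))^2dr\Big]. \tag{5}$$

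Put $\rho_t=Q_t$. By the theorem of [1], in its form for vector observations [5, Ch. 3], $p^\Lambda(t)$ is the law of $x_\Lambda(t)$ under $\rho_t$.

Let $\pi_t$ be the true conditional law of $\omega$ given $\mathcal Y_t$, in a version measurable in $t$. The pair $(\omega,y_{V\setminus\Lambda})$ is independent of $w_\Lambda$. Hence, for each $t$, a.s.
$$\pi_t=M_t,\quad\text{where $M$ is the law of $\omega$ given $y_{V\setminus\Lambda}$ on $[0,t]$.} \tag{6}$$
Thus the two filters apply the same likelihood to two different priors.

## III. The least squares estimates

Write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Put
$$H^*=J+2\lambda T|\partial\Lambda|\log K .$$

**Lemma 1.** *There is a random element $\Xi$ which determines $y_{V\setminus\Lambda}$ on $[0,T]$, such that $(\omega,\Xi)$ is independent of $w_\Lambda$ and the conditional law $P^\Xi$ of $\omega$ satisfies $E\,\mathrm{KL}(P^\Xi\|Q)\le H^*$.*

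*Proof:* Let $\xi_{\rm in}$ consist of the initial states and marked rings in $\Lambda$. Let $\xi_{\rm out}$ consist of the initial states, marked rings and noises outside $\Lambda$. Let $Z$ list the states of sites of $\Lambda$ which are read by outside rings in $[0,T]$. Then $\Xi=(\xi_{\rm out},Z)$ determines the outside paths and observations, and $(\omega,\Xi)$ is independent of $w_\Lambda$.

The length of $Z$ is determined by $\xi_{\rm out}$ and has mean $\lambda T|\partial\Lambda|$. Therefore
$$I(\xi_{\rm in};\Xi)=I(\xi_{\rm in};\xi_{\rm out})+I(\xi_{\rm in};Z\mid\xi_{\rm out})\le J+\lambda T|\partial\Lambda|\log K.$$

Under $Q$, $\xi_{\rm in}$ has its true law. By the chain rule, $E\,\mathrm{KL}(P^\Xi\|Q)$ is $I(\xi_{\rm in};\Xi)$ plus the mean relative entropy of the letters, given $(\xi_{\rm in},\Xi)$, with respect to uniform letters. The latter is at most $\log K$ per letter, and the mean number of letters is $\lambda T|\partial\Lambda|$. ∎

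*Proof of Theorem 1:* Write $\phi_t=\phi_t^{P^\Xi}$ and
$$H(t)=E\log(\phi_t/\phi_t^Q).$$
This is the mean relative entropy between the laws of $y_\Lambda$ on $[0,t]$ produced by $P^\Xi$ and by $Q$. Passing two laws through the same channel cannot increase their relative entropy, so $H(T)\le H^*$.

Let $b_v(r)=P_r^\Xi(h_v(r))$, the conditional mean of $h_v(r)$ given $\Xi$ and $y_\Lambda$ on $[0,r]$. Subtract the two instances of (5), insert (1), and take expectations. The integrals against $w_v$ have mean zero, and by conditioning $h_v$ may be replaced by $b_v$. We get
$$H(t)=\frac1{2\beta^2}\sum_{v\in\Lambda}\int_0^tE\big(b_v(r)-\hat h_v^\Lambda(r)\big)^2dr. \tag{7}$$
Since $\Xi$ determines the outside observations,
$$\hat h_v(r)-\hat h_v^\Lambda(r)=E\big[b_v(r)-\hat h_v^\Lambda(r)\mid\mathcal Y_r\big].$$
Jensen's inequality completes the proof. ∎

We shall also need to know that the block filter does not give too much weight to recent rings.

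**Lemma 2.** *Let $0\le s<t\le T$, and let $G$ be a bounded function of the ring times of $\Lambda$ in $(s,t]$. Then*
$$E\rho_t(G)\le\log Ee^G+H(t)-H(s).$$

*Proof:* Put $X=\rho_t(e^G)\,\phi_t^Q\phi_s/(\phi_s^Q\phi_t)$. Given $\Xi$, the observations have density $\phi_t$. For fixed $\omega$, $L_t$ is a $W$-martingale. Under $Q$, $G$ is independent of the path up to time $s$. These three facts give, in turn,
$$E[X\mid\Xi]=E_W\Big[\frac{\phi_s}{\phi_s^Q}\int e^GL_t\,dQ\Big]=E_W\Big[\frac{\phi_s}{\phi_s^Q}\int e^GL_s\,dQ\Big]=Ee^G.$$
Now use $E\log X\le\log EX$ and $\rho_t(G)\le\log\rho_t(e^G)$. ∎

## IV. The conditional probabilities of several sites

This section proves Theorem 2. We perturb the observations during the last $\delta$ units of time, which recovers joint moments from the estimates $\hat h_v$. Jumps in this window spoil the recovery. Their effect turns out to be a power of $\delta$ times the filtering error on a larger set of sites, and this allows an induction on the size of the set.

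Constants $C$ depend only on the quantities listed in Theorem 2 and on the integer $N$ below. Each site lies in boundedly many members of $\mathcal A_m$, so the left side of (3) is bounded and we may assume $\eta\le1$. If $\eta=0$, the argument applies with any small positive number in its place. Note that $H^*\le C\eta|\Lambda|T$. Put
$$\epsilon=\eta^{(1-\gamma/2)/2},\qquad\sigma_t=\pi_t-\rho_t.$$

For $B\subset\Lambda$ and $\delta>0$ let
$$U_t(B,\delta)=\sup_F|\sigma_t(F)|\le2. \tag{8}$$
The supremum is over measurable functions $F$, $|F|\le1$, of the path of $x_B$ on $[(t-\delta)^+,t]$ and the ring times of the sites of $B$ in $((t-\delta)^+,t]$. For a family $X_t(B)$ of random variables write
$$[X]_m^2=\frac1{|\Lambda|T}\sum_{B\in\mathcal A_m}\int_{t_0}^TEX_t(B)^2dt,$$
and let $u(m,\delta)=[U(\cdot,\delta)]_m$. This quantity is nondecreasing in $\delta$ and is bounded in terms of $m$ and $D$. Its square dominates the left side of (3).

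**Lemma 3.** *Suppose that the levels are distinct. For integers $m,N\ge1$ and $0<\delta\le\min(1,t_0)$,*
$$u(m,\delta)\le C\Big(\epsilon\,\delta^{-Km}+\sum_{j=1}^N\delta^ju(m+jD,\delta)+\delta^{N/2}\Big). \tag{9}$$

*Proof:* Fix $t\in[t_0,T]$ and $B\in\mathcal A_m$. Put $s=t-\delta$, and drop $t$ and $\delta$ from the notation. Call a site *silent* if it does not ring in $(s,t]$. Let $R(B)$ be the supremum in (8) over those $F$ which vanish when all of $B$ is silent. We prove
$$[U]_m\le C\big(\epsilon\,\delta^{-Km}+\delta^{N/2}+[R]_m\big), \tag{10}$$
$$[R]_m\le C\Big(\sum_{j=1}^N\delta^ju(m+jD,\delta)+\delta^{N/2}+\eta^{1/2}\Big). \tag{11}$$
Since $\eta^{1/2}\le\epsilon$, these imply (9).

*Proof of (10).* When $B$ is silent, a function $F$ in (8) equals a function $F_0$ of $x_B(t)$, with $|F_0|\le1$. Hence
$$|\sigma(F)-\sigma(F_0)|\le2R(B),\qquad U(B)\le\|p_B-p_B^\Lambda\|+2R(B). \tag{12}$$

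For $v\in B$ write $h_v=h_v(t)$ and $g_v=\delta^{-1}\int_s^th_v(r)\,dr$. Given $z\in\mathbb R^B$, add $\beta^2z_v(r-s)^+/\delta$ to $y_v(r)$ for $r\le t$, $v\in B$. This multiplies $L_t$ by $e^{z\cdot g}$. Let $X_v(z)$ be the value of $\sigma(h_v)$ computed by (4) and (6) from the shifted observations. Then $X_v(0)=\hat h_v-\hat h_v^\Lambda$, and
$$\Phi_v(z):=\pi(e^{z\cdot g})\,\rho(e^{z\cdot g})\,X_v(z)=\sigma(h_ve^{z\cdot g})\,\rho(e^{z\cdot g})-\rho(h_ve^{z\cdot g})\,\sigma(e^{z\cdot g}). \tag{13}$$

Take $z=\sqrt\delta\,\zeta$ with $\zeta\in[-1,1]^B$. The corresponding shift of $w_\Lambda$ has squared Cameron–Martin norm $\beta^2|\zeta|^2\le\beta^2m$, so each moment of its density is bounded by a constant. Since $X_v$ is bounded, Hölder's inequality gives
$$EX_v(\sqrt\delta\,\zeta)^2\le C\big(EX_v(0)^2\big)^{1-\gamma/2}.$$
Put
$$Y(B)=\sum_{v\in B}\int_{[-1,1]^B}|\Phi_v(\sqrt\delta\,\zeta)|\,d\zeta .$$
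The factors multiplying $X_v$ in (13) are bounded. Theorem 1 and the concavity of the power $1-\gamma/2$ therefore yield $[Y]_m\le C\epsilon$.

Let $k=m(K-1)$. On $[-1,1]^B$ the derivatives of $\Phi_v$ of any fixed order have nonrandom bounds. So $\zeta\mapsto\Phi_v(\sqrt\delta\,\zeta)$ differs from its Taylor polynomial of degree $k+N$ by at most $C\delta^{(k+N)/2}$. The coefficients of a polynomial of this degree are bounded by a constant times its $L^1$ norm on the cube. Consequently, for multi-indices $\mathbf n$ with $|\mathbf n|\le k$,
$$|\partial^{\mathbf n}\Phi_v(0)|\le C\big(\delta^{-k/2}Y(B)+\delta^{N/2}\big).$$

Apply Leibniz's rule to the last expression in (13). It shows that $\partial^{\mathbf n}\Phi_v(0)$ is $\sigma(h_vg^{\mathbf n})$ plus a combination, with bounded coefficients, of values of $\sigma$ on monomials in $h,g$ of degree at most $|\mathbf n|$. By (12), replacing $g$ by $h$ in all these terms costs at most $CR(B)$. Induction on the degree, starting from $\sigma(1)=0$, gives
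$$|\sigma(h^{\mathbf n})|\le C\big(\delta^{-k/2}Y(B)+\delta^{N/2}+R(B)\big),\qquad|\mathbf n|\le k.$$

The levels are distinct, so by Lagrange interpolation the indicator of each value of $x_B(t)$ is a polynomial in $h$ of degree at most $k$. Hence $\|p_B-p_B^\Lambda\|$ obeys the same bound. With (12) and $k/2\le Km$, this proves (10).

*Proof of (11).* Let $B^+$ be the set of sites within distance $N$ of $B$. At most $C|\partial\Lambda|$ members of $\mathcal A_m$ have $B^+\not\subset\Lambda$, and they contribute at most $C\eta^{1/2}$ to $[R]_m$. Assume now that $B^+\subset\Lambda$.

Let $\mathcal C$ be the union of those connected components of the set of non-silent sites of $\Lambda$ which meet $B$. It is empty exactly when $B$ is silent. The event $|\mathcal C|>N$ is contained in the event $\Omega_B$ that more than $N$ sites of $B^+$ ring in $(s,t]$.

Fix a possible value $\Gamma$ of $\mathcal C$ with $1\le|\Gamma|=j\le N$. Let $B_\Gamma$ consist of $B$, $\Gamma$ and the neighbours of $\Gamma$. Each site of $\Gamma\setminus B$ is a neighbour of another site of $\Gamma$, so $B_\Gamma\in\mathcal A_{m+jD}$. Also $B_\Gamma\subset B^+$. Let $\mathcal S$ be the event that $B_\Gamma\setminus\Gamma$ is silent. Then $\mathcal C=\Gamma$ exactly when $\mathcal S$ occurs and every site of $\Gamma$ rings.

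Let $\Pi$ be the marked rings of $\Gamma$ in $(s,t]$. They carry no letters. Let $\omega_0$ be the rest of $\omega$ up to time $t$. On $\mathcal S$, no site outside $\Gamma$ reads a site of $\Gamma$ during $(s,t]$. Deleting $\Pi$ then changes neither $\omega_0$ nor the outside observations up to time $t$. It follows that, given $\mathcal S$, $\Pi$ has its original Poisson law and is independent of $\omega_0$, both under $Q$ and under the prior $M$ of (6).

On $\mathcal S$, the path of $x_{B_\Gamma}$ on $[s,t]$ is determined by $\Pi$ and $i=x_{B_\Gamma}(s)$. So a function $F$ in (8) is a function of $(i,\Pi)$ there, and
$$L_t(\omega_0,\Pi)=L_t(\omega_0,\emptyset)\,\ell(i,\Pi),$$
where $\ell$ involves only the increments of $y_\Gamma$ on $[s,t]$. Put
$$\kappa(i)=e^{\lambda\delta j}\,E_\Pi\big[F(i,\Pi)\,\ell(i,\Pi);\ \text{every site of }\Gamma\text{ rings}\big].$$
Integrating out $\Pi$ gives the following identity for $\pi$ and for $\rho$, with the same $\kappa$, and hence for their difference:
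$$\sigma\big(F\,1_{\{\mathcal C=\Gamma\}}\big)=\sum_i\kappa(i)\,\sigma\big\{x_{B_\Gamma}(s)=i,\ B_\Gamma\text{ silent}\big\}. \tag{14}$$

Let $\chi(B)$ be the indicator that some $y_v$, $v\in B^+$, has oscillation greater than 1 on $[s,t]$. Suppose $\chi(B)=0$. Each ring changes a level by a bounded amount, so $\ell\le c^{|\Pi|}$, where $|\Pi|$ is the number of rings and $c$ depends only on $\beta$ and the levels. Thus
$$|\kappa(i)|\le(e^{c\lambda\delta}-1)^j\le C\delta^j.$$
Summing (14) over $\Gamma$, we obtain in all cases
$$R(B)\le C\sum_{1\le|\Gamma|\le N}\delta^{|\Gamma|}U(B_\Gamma)+2\chi(B)+\pi(\Omega_B)+\rho(\Omega_B). \tag{15}$$

Each $B$ has boundedly many $\Gamma$, and each set $B_\Gamma$ arises from boundedly many pairs $(B,\Gamma)$. So the first term of (15) gives the sum in (11). By Markov's inequality for the $2N$-th power of the oscillation, $E\chi(B)\le C\delta^N$. Also
$$E\pi(\Omega_B)^2\le\mathrm{Prob}(\Omega_B)\le C\delta^N .$$

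For the last term, divide the sets $B$ into boundedly many classes such that, within a class, the sets $B^+$ are disjoint. The sum $G$ of the indicators of $\Omega_B$ over a class has independent terms, so $\log Ee^G\le C|\Lambda|\delta^N$. By Lemma 2,
$$\sum_BE\rho_t(\Omega_B)^2\le\sum_BE\rho_t(\Omega_B)\le C\big(|\Lambda|\delta^N+H(t)-H(t-\delta)\big).$$
By (7), $H$ is nonnegative and nondecreasing, and so
$$\int_{t_0}^T\big(H(t)-H(t-\delta)\big)\,dt\le\delta H(T)\le C\eta|\Lambda|T .$$
This proves (11) and the lemma. ∎

*Proof of Theorem 2:* Put
$$f(n)=(n/n_0)^{1/(KD)},\qquad\theta(n)=\frac{f(n)}{Kn},\qquad\delta_n=\epsilon^{\theta(n)},$$
where the integer $n_0$ is so large that $f(m)\le\gamma/2$. The function $f$ is concave and $\theta=Df'$. Therefore $\delta_n$ is nondecreasing in $n$, and
$$f(n+jD)\le f(n)+j\theta(n). \tag{16}$$
We may assume $\delta_{n_0}\le t_0$, since otherwise $\eta$ is bounded below by a positive constant. Choose $N\ge2/\theta(n_0)$. We claim that, for $1\le n\le n_0+ND$,
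$$u(n,\delta_n)\le C\epsilon^{1-f(n)}. \tag{17}$$

For $n\ge n_0$ this holds because $u$ is bounded and $f(n)\ge1$. Let $n<n_0$, suppose (17) known for larger indices, and apply (9) to $u(n,\delta_n)$. Its first term is $\epsilon\,\delta_n^{-Kn}=\epsilon^{1-f(n)}$, and its last is at most $\epsilon$. For the others, monotonicity in $\delta$ and (16) give
$$\delta_n^j\,u(n+jD,\delta_n)\le\delta_n^j\,u(n+jD,\delta_{n+jD})\le C\epsilon^{\,j\theta(n)+1-f(n+jD)}\le C\epsilon^{1-f(n)}.$$
This proves (17) by downward induction. At $n=m$ it gives
$$u(m,\delta_m)^2\le C\eta^{(1-\gamma/2)^2}\le C\eta^{1-\gamma}.\qquad∎$$

Theorems 1 and 2 also hold, *with $J$ replaced by $0$*, when $\mathcal Y_t$ is replaced by the observations in $\Lambda$ alone. There are then no outside observations to account for. Take $\Xi$ constant in Lemma 1, so that $I(\xi_{\rm in};\Xi)=0$, and take for $M$ in (6) the law of $\omega$. The proofs are otherwise unchanged.

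## V. The infinite lattice

Let $V=\mathbb Z^d$, two distinct sites being neighbours when their $\ell^1$ distance is at most a fixed positive integer. Given a finite set $A$ and large $n$, let $p_A^{(n)}(t)$ be the arithmetic mean of $p_A^\Lambda(t)$ over all cubes $\Lambda$ of side $n$ which contain $A$. It is computed from finitely many equations (2). In the limit it gives the exact filter.

**Theorem 3.** *Suppose that the rates and the initial law are translation invariant and the levels are distinct. Then, for every $\beta>0$,*
$$\lim_{n\to\infty}\ \sup_{T\ge1}\ \frac1T\int_0^TE\big\|p_A(t)-p_A^{(n)}(t)\big\|^2dt=0. \tag{18}$$
*If moreover $x(0)$ is a Markov field, then for $0<\gamma<1$ and $0<t_0<T$,*
$$\frac1T\int_{t_0}^TE\big\|p_A(t)-p_A^{(n)}(t)\big\|^2dt\le Cn^{-1+\gamma}, \tag{19}$$
*with $C$ independent of $n$ and $T$. In this case $p_A^{(2^k)}(t)\to p_A(t)$ a.s. for almost every $t$.*

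*Proof:* A cube contains $A$ exactly when it contains the smallest rectangular box around $A$, so we may take $A$ connected. By convexity and invariance, $E\|p_A-p_A^{(n)}\|^2$ is at most the mean of $E\|p_{A'}-p_{A'}^\Lambda\|^2$ over the translates $A'$ of $A$ inside one cube $\Lambda$. There are at least $cn^d$ such translates, and $|\partial\Lambda|\le Cn^{d-1}$.

For a Markov field, $\eta\le C/n$ when $T>t_0$, and (19) follows from (3). The bounds (19) are summable along $n=2^k$, which gives the almost sure convergence.

For a general initial law and $T\ge T_1>1$ we have $\eta\le C(1/n+1/T_1)$. By (3) with $t_0=1$ and $\gamma=1/2$, the time average in (18) is at most
$$C(1/n+1/T_1)^{1/2}+4/T_1 .$$
It remains to show that the integral over $[0,T_1]$ tends to zero for each fixed $T_1$.

Let $\tilde p_A^\Lambda(t)$ be the true conditional law of $x_A(t)$ given $y_\Lambda$ on $[0,t]$. By the last paragraph of Section IV, the mean over cubes of $\int_{t_0}^{T_1}E\|\tilde p_A^\Lambda-p_A^\Lambda\|^2dt$ tends to zero for every $t_0>0$.

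The mean square difference between each component of $\tilde p_A^\Lambda$ and that of $p_A$ decreases as $\Lambda$ grows, and tends to zero by martingale convergence. Hence $\int_0^{T_1}E\|p_A-\tilde p_A^\Lambda\|^2dt$ is arbitrarily small for all $\Lambda$ containing a large enough fixed neighbourhood of $A$. The proportion of such cubes tends to one. Finally, $[0,t_0]$ contributes at most $4t_0$, and $t_0$ is arbitrary. ∎

## VI. The stochastic differential equation for $p_A(t)$ can fail

On a finite network, Itô's rule turns the linear equation into Wonham's equation, whose solutions are continuous. No such equation is valid on all infinite networks.

**Theorem 4.** *There is a network on a tree of bounded degree, with independent initial states and five distinct levels, for which the conditional law of one site is not continuous in probability at some time $t\ge1$.*

*Proof:* Take $\beta=1$. The tree has *sign sites* and *parity sites*. The root is a sign site, each sign site has $b$ parity sites as children, and each parity site has two sign sites as children.

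The sign sites hold independent fair signs $s_v$, never jump, and have levels $\varepsilon s_v$, where $0<\varepsilon<1$. A parity site starts at level 0. At rate 1 it jumps to the level given by the product of its three neighbouring signs, and stays there.

If some data give a fair sign the conditional mean $\mu$, call $E\mu^2$ their *value*. Let $q(t)$ be the value of $\mathcal Y_t$ for the root, and $q_*(t)$ the value of the root's own observation. Let $r(t)$ be the value of a parity site's observation for its product. For $t>0$, $r(t)$ is positive and nondecreasing, and it does not depend on $b$ or $\varepsilon$.

Consider one branch at the root, with root sign $s_0$ and lower signs $s_1,s_2$. We have $s_0=(s_0s_1s_2)s_1s_2$. These three factors, each together with its own data, are independent, so their conditional means multiply. The two lower subtrees are copies of the whole tree. Thus the branch has value $rq^2$.

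The $b$ branches and the root's own observation are independent given $s_0$. The number $E\sqrt{1-\mu^2}$ is the Hellinger affinity of the two conditional laws of the data, so it is multiplicative over these $b+1$ pieces. From $1-\mu^2\le\sqrt{1-\mu^2}\le1-\mu^2/2$ we get
$$1-q\le(1-rq^2/2)^b,\qquad q_{n+1}\le2q_*+2brq_n^2. \tag{20}$$
Here $q_n$ is the value of the observations in the first $2n$ generations. We have $q_0=0$, and $q_n\to q$ by martingale convergence.

Choose $b$ with $(1-r(1)/8)^b<1/2$. The first inequality in (20) shows that $q(t)\ne1/2$ for all $t\ge1$. Next choose $\varepsilon$ with $q_*(1)\le1/(16b)$. The second inequality gives $q_n(1)\le1/(4b)$ by induction, so $q(1)<1/2$. But $q(t)\ge q_*(t)\to1$ as $t\to\infty$.

Hence $q$ is discontinuous at some $t\ge1$. If the conditional law of the root were continuous in probability there, $q$ would be continuous by bounded convergence. ∎

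## VII. Examples

*Coupled telegraph signals.* Take $K=2$, nearest neighbour interaction on $\mathbb Z^d$, and independent initial states. This includes the Ising model with Glauber dynamics at any temperature, the contact process and the voter model. Tile the lattice by cubes of side $n$ and run (2) in each. Since $|\partial\Lambda|=2dn^{d-1}$, Theorem 1 shows that the mean square error, averaged over a cube and over any interval $[0,T]$, exceeds the optimum by at most
$$\frac{8d\lambda\beta^2\log2}{n}.$$

*The exponent cannot exceed 1.* Divide $\mathbb Z^d$ into adjacent pairs $(u,v)$ along the first axis, $u$ having even first coordinate and $v$ the next one. The levels are $\pm1$ and the initial signs are independent and fair. Site $u$ never jumps, and $v$ adopts the sign of $u$ at rate $\lambda>0$. A suitably placed cube of side $n$ contains $v$ but not $u$ for $n^{d-1}$ pairs.

By (4), applied to one pair, $\hat h_v(t)$ is a continuous function of $(y_u,y_v)$. Shift $y_u$ as in Section IV. The derivative of $\hat h_v(t)$ at $y=0$ is the prior covariance of the two signs, $1-e^{-\lambda t}>0$. The law of $(y_u,y_v)$ is equivalent to that of the noise, so $\hat h_v(t)$ is not a.s. a function of $y_v$.

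Different pairs are independent. For fixed $t_0<T$, therefore, *every* filter which uses only $y_\Lambda$ has an average error at least $c/n$, with $c>0$, while $\eta=2d/n$. So the order in $|\partial\Lambda|$ of Theorem 1 is exact, and (3) is false with any exponent above 1.

*The hypothesis on the levels cannot be dropped.* Take the voter model on $\mathbb Z$ with $a_1=a_2=0$, started with all sites in state 1. It stays there. The block chain on an interval of length $n$ is irreducible and symmetric in the two states, so its one-site marginals tend to $(\frac12,\frac12)$. For $m=1$ the left side of (3) tends to 1 as $T\to\infty$, although $\eta=2/n$.

## VIII. Remarks

Equation (2) for a single finite chain is due to Zakai [1]. The filtering equations have been extended to countable chains by Rozovskii and Shiryaev [6], and to general Markov signals; see [5] and Cass, Clark and Crisan [7]. Those results concern finitely many observation channels. They do not cover (1) on an infinite network, where Theorem 4 shows that their conclusion can be false.

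The closest error bounds are those of Rebeschini and van Handel [8], [9] for block filters in discrete time. They hold at each site and each time, and decay exponentially with the distance from the boundary of the block, but they require weak interaction. The bounds of Boyen and Koller [10] for factored filters depend on mixing rates. Theorems 1 to 3 need neither hypothesis. In exchange, their errors are averaged over time, and over the sites or the positions of the block.

Entropy has been used in place of weak interaction before. Rebeschini and van Handel [11, Section 4] combined it with observability to prove that translation invariant filters in continuous time forget the initial state. El Alaoui and Montanari [12] bounded the information crossing a boundary by its size. They deduced that local estimates are asymptotically optimal in static problems on amenable graphs, for almost every amount of added side information. Lemma 1 is a dynamic version of that idea.

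Identity (7) is Weissman's formula for mismatched filtering [13], which extends that of Duncan [14]. Identity (14) is a cluster decomposition of the kind familiar in statistical mechanics. The mechanism in Section VI is the decoding threshold of sparse graph codes [15].

The main new step is the inequality (9), with the induction over windows that follows it. It yields, at every noise level, an exponent arbitrarily close to the best possible one, however large the fixed number $m$ of sites.

We do not know whether (3) holds with $\gamma=0$. Jumps which change several sites at once are not treated. The system (2) has $K^{|\Lambda|}$ components, so the cost per site does not depend on the size of the network, but it grows rapidly with the accuracy required.
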